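# Stochastic Dominance Leaves One Number to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic dominance oracle compares the transition distributions of a Markov Decision Process without ever reporting a probability. We ask how much remains to be learned from the environment when the oracle answers every such question. If no single transition is likely, what remains is one number, which acts as a discount factor. With effective horizon $H$, known state rewards and transition probabilities at most $\delta$, our algorithm draws $N$ samples from each of just two state-action pairs. Its policy has loss $O(H^{3/2}/\sqrt N+\delta H^2)$, regardless of the numbers of states and actions. Both terms are optimal. For accuracy finer than $\delta H^2$, the required number of samples grows logarithmically with the size of the process.

## 1. Introduction

When nothing is known about the dynamics of a Markov Decision Process (MDP), an agent has to sample all of its state-action pairs. An expert can spare it some of this work without knowing any probabilities. In the framework of Epshteyn and DeJong (2006), the expert is a *domain oracle*. Given an ordering of the states and two state-action pairs, the oracle reports whether one next-state distribution stochastically dominates the other. Their algorithm uses these answers to plan for a myopic criterion, under which earlier rewards always outweigh later ones, and their experiments show that the answers also reduce exploration.

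This leaves open how much such an oracle knows. Consider a car on a mountain, and a second car which is identical except that, with a fixed probability at each step, it is towed back to the valley. Towing affects all positions and actions alike, so the oracle gives the same answers for both cars. Yet the second driver should be less patient than the first. There is therefore at least one number which comparisons cannot supply. One might expect many more, since the oracle never says by how much one distribution beats another.

In this paper, we show that one number is enough. Suppose that the oracle is complete, that rewards depend on the state, and that each transition probability is at most $\delta$, as happens when a system with continuous noise is finely discretized. We obtain three results.

- The oracle singles out two state-action pairs. At constant confidence, $O(H^3/\varepsilon^2)$ samples from them yield an $\varepsilon$-optimal policy, for every $\varepsilon$ above a constant multiple of $\delta H^2$.
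- If some two pairs are known to have no common successor, such as two distant positions of a car that is never towed, the same accuracy needs no samples.
- The rate $H^3/\varepsilon^2$ and the threshold $\delta H^2$ are both optimal up to constants.

The main difficulty is that the oracle need not determine the transition probabilities up to one number, even approximately. It fails to do so when the next-state distributions lie close to a line. We show that the parts of the model which it cannot recover have little effect on the choice of actions, so no conditioning assumption is needed.

Section 2 reviews earlier work and Section 3 defines the oracle. Section 4 describes what the oracle determines. The algorithm is given in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2. Related Work

The closest work is that of Epshteyn and DeJong (2006), who prove that their candidate set contains a myopically optimal policy. They give no bound on discounted loss or on the number of samples. Other qualitative models (Sabbadin, 1999; Bonet & Pearl, 2002) replace probability with a different calculus, whereas we keep the ordinary discounted objective.

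Without side information, learning from a generative model with $n$ state-action pairs takes about $nH^3/\varepsilon^2$ samples (Azar et al., 2013; Li et al., 2020). Zurek and Chen (2026) obtain the sharp bound $\Theta(nH^3\varepsilon^{-2}\log(n/\zeta))$ for nonadaptive sampling with failure probability $\zeta$. Small transition probabilities alone do not remove the dependence on $n$, since any state can be split into copies. Known numerical features can replace $n$ by their dimension (Yang & Wang, 2019). We remove the dependence on $n$ altogether using ordinal information. Noisy binary search (Karp & Kleinberg, 2007) would only reduce it to $\log n$, as we show in Section 6.

Batra (2026) characterizes the kernels that have the same optimal actions for all rewards. Our observations are different, and our main results are quantitative. The equivalence between restarts and a smaller discount factor is due to Rathnam et al. (2023). Fitting a model only on the functions needed for planning is the idea behind value equivalence (Grimm et al., 2020).

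We also borrow two classical facts. Comparisons of events determine an atomless probability measure (Savage, 1954; Villegas, 1964). Pairwise directions determine a non-collinear point set up to translation and scale (see Özyeşil et al., 2015), although this reconstruction can be ill-conditioned (Manam & Govindu, 2023). Theorem 4.3 combines these facts. The work in Section 5 lies in handling atoms and ill-conditioning, with polynomially many queries and the optimal dependence on $H$.

## 3. Preliminaries

An MDP has a finite state set $S$, a finite set $X$ of $n$ state-action pairs, and a kernel $P$ whose row $P_x$ is the next-state distribution of $x\in X$. The reward $r:S\to[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. Put $H=1/(1-\gamma)$.

Policies are deterministic and stationary. For a quantity $f$ indexed by $X$, we write $f_\pi(s)=f_{s,\pi(s)}$. The value of $\pi$ is $V^\pi=(I-\gamma P_\pi)^{-1}r$, and its *loss* is $\max_s(V^*(s)-V^\pi(s))\le H$. A *sample* is an independent draw from a row of the agent's choice.

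Let $\operatorname{sp}\phi=\max\phi-\min\phi$. For a signed measure $w$ of total mass zero, let $\|w\|=\max_{A\subseteq S}|w(A)|$. Then

$$w\phi=\int w(\{\phi>t\})\,dt,\qquad |w\phi|\le\|w\|\operatorname{sp}\phi. \tag{1}$$

We call the sets $\{\phi>t\}$ the level sets of $\phi$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Definition 3.1.** $P_x$ *dominates* $P_y$ with respect to an ordering of $S$ if, for every $s$, it gives at least as much probability to the set of states at least as good as $s$. The *complete oracle* of $P$ reports whether this holds, for any $x$, $y$ and ordering.

Ranking an event $A$ above its complement, with ties inside each, reveals the sign of $P_x(A)-P_y(A)$. These signs in turn determine every answer, so we treat them as the queries.

Ties are only a convenience. Let $w=P_x-P_y$. A strict list, best state first, gives dominance exactly when all prefix sums of $w$ are nonnegative. Some cyclic rotation of any list has this property, and moving $s$ to the front of that rotation preserves it exactly when $w(s)\ge0$. Now list $A$ before its complement, with the nonnegative states first in each part. This list gives dominance exactly when $w(A)\ge0$.

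**Definition 3.2.** The *spread* of $P$ is $D=\max_{x,y}\|P_x-P_y\|$. Its *grain* is $\max_{x,y,s}|P_x(s)-P_y(s)|$.

The agent is given an upper bound $\delta\in(0,1]$ on the grain. Any upper bound on the transition probabilities will do.

## 4. Qualitative Identification

We begin with the towed car. The second assertion below is essentially Theorem 1 of Rathnam et al. (2023).

**Proposition 4.1.** *Let $P$ and $P'$ be kernels with $P'_x=\lambda P_x+\mu$, where $0<\lambda\le1$ and the signed measure $\mu$ does not depend on $x$. Then they have the same oracle. The optimal policies of $P'$ at discount $\gamma$ are those of $P$ at discount $\lambda\gamma$.*

*Proof.* Differences of rows are multiplied by $\lambda$, which preserves signs. Let $U$ be the optimal value of $P$ at discount $\lambda\gamma$. Since $\mu(S)=1-\lambda$, adding the constant $\gamma H\mu U$ to $U$ gives a solution of Bellman's equation for $P'$, with the same maximizing actions. ∎

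This explains why a myopic criterion appears in qualitative planning.

**Corollary 4.2.** *Suppose a set of policies contains an optimal policy for every kernel consistent with the oracle's answers. Then it contains an optimal policy of $P$ at each discount in $(0,\gamma]$, and hence a myopically optimal policy.*

*Proof.* Apply Proposition 4.1 with $\mu=(1-\lambda)P_y$ for a fixed $y$. There are finitely many policies, so at a small enough discount their values are ordered by the first step at which their expected rewards differ. ∎

In continuous state spaces there is only one other ambiguity.

**Theorem 4.3.** *Let $P,P'$ be kernels on a measurable space, with atomless rows. They have the same oracle if and only if one of the following holds:*

*(a) there is $\lambda>0$ with $P'_x-P'_y=\lambda(P_x-P_y)$ for all $x,y$;*

*(b) $P_x-P_y=(\theta_x-\theta_y)\nu$ and $P'_x-P'_y=(\theta'_x-\theta'_y)\nu$ for a signed measure $\nu$ and functions $\theta,\theta'$ which order $X$ in the same way.*

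*Proof.* Both conditions preserve signs. Conversely, let $w=P_x-P_y$ and $w'=P'_x-P'_y$. Lyapunov's theorem (1940) states that the range of a finite atomless vector measure in $\mathbb R^d$ is convex. The range of $(w,w')$ is also symmetric about the origin, by taking complements. If it spanned the plane, it would contain a neighborhood of the origin, and hence a point whose coordinates have opposite signs. So $w'=\lambda_{xy}w$ for some $\lambda_{xy}>0$.

If the rows of $P$ are collinear, this gives (b). Otherwise, note that the three multipliers of a nondegenerate triangle agree, because its sides sum to zero in both kernels. Fix $u,v$ with $P_u\ne P_v$. Every row $P_y$ off their line has $\lambda_{yu}=\lambda_{vu}$. Every row $P_x\neq P_u$ on the line forms a nondegenerate triangle with $P_u$ and such a $P_y$, so $\lambda_{xu}=\lambda_{vu}$ as well. This gives (a). ∎

For finite MDPs we need an approximate and efficient version of the first step. We use the states as a ruler, and bend the ruler into a circle so that the rounding errors average out, as in the computation of a rotation number.

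**Lemma 4.4.** *For any $x,y$ and $A$, $O(|S|^2)$ queries determine a rational $\rho_{xy}(A)\in[-1,1]$ such that*

$$\big|(P_x-P_y)(A)-\rho_{xy}(A)\,\|P_x-P_y\|\big|\le\delta .$$

*Moreover $\rho_{yx}=-\rho_{xy}$, and $\rho_{xy}(A)\ge0$ whenever $P_x(A)\ge P_y(A)$.*

*Proof.* Let $w=P_x-P_y$ and $m=\|w\|$. Singleton queries give the sets $S^+$ and $S^-$ where $w$ is positive and negative. Each has absolute mass $m$.

We first measure $\alpha=w(A\cap S^+)$, reporting zero if $A\cap S^+$ is empty. Arrange $S^-$ on a circle. From a starting position, find the shortest arc $I$ with $w((A\cap S^+)\cup I)\le0$. Its absolute mass lies in $[\alpha,\alpha+\delta)$. Start the next arc just after $I$, and continue. Within $|S^-|$ arcs a starting position repeats. Between the repetitions, some number $M$ of arcs go around the circle exactly $j\le M$ times. Therefore $\alpha\le mj/M<\alpha+\delta$, and we report $j/M$.

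Measure $|w(A\cap S^-)|$ in the same way, with $S^+$ as the ruler, and subtract. The error is less than $\delta$. If the difference does not have the sign of $w(A)$, replace it by zero, which does not increase the error. Do this for one ordering of each pair $\{x,y\}$ and negate the result for the other. ∎

We extend $\rho$ to functions by $\rho_{xy}(\phi)=\int\rho_{xy}(\{\phi>t\})\,dt$.

## 5. Qualitative RL with Two State-Action Pairs

Let $S_{xy}=\{s:P_x(s)>P_y(s)\}$, and let $\mathcal B$ consist of these sets and the singletons. For $B\in\mathcal B$, the oracle identifies pairs $u_B$ and $v_B$ which respectively maximize and minimize $P_x(B)$. For a family of events $\mathcal T\supseteq\mathcal B$, let $\mathcal K(\mathcal T)$ be the set of kernels $Q$ such that, for all $x,y$:

1. $Q_x(A)\ge Q_y(A)$ whenever $A\in\mathcal B$ and $P_x(A)\ge P_y(A)$;
2. $\big|(Q_x-Q_y)(A)-\rho_{xy}(A)\|Q_x-Q_y\|\big|\le\delta$ for all $A\in\mathcal T$.

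Condition 1 for singletons gives $\|Q_x-Q_y\|=(Q_x-Q_y)(S_{xy})$. Thus $\mathcal K(\mathcal T)$ is a polytope, and it contains $P$. We say that $Q$ *passes* an event $A$ if the inequality in condition 2 holds for all $x,y$ with $2\delta$ in place of $\delta$.

Given $B$, put $u=u_B$, $v=v_B$ and $\omega=(P_u-P_v)(B)$. When $\omega>0$, we split each row into a position along the line from $P_v$ to $P_u$ and a remainder:

$$P_x=P_v+\theta_x\nu+E_x,\qquad \nu=P_u-P_v,\qquad \theta_x=\frac{(P_x-P_v)(B)}{\omega}\in[0,1]. \tag{2}$$

For $Q\in\mathcal K(\mathcal T)$ with $(Q_u-Q_v)(B)=\omega$, the same formulas define $\hat\nu$, $\hat E_x$ and $\hat\theta_x$. By condition 1, $\hat\theta_x$ lies in $[0,1]$ and is a nondecreasing function of $\theta_x$.

The algorithm appears in Figure 1. It chooses $B$, estimates $\omega$, and fits a model, testing the model on the events that its own plan depends on.

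---

**LEARN**$(N,\zeta)$

1. Find $B\in\mathcal B$ and $Q\in\mathcal K(\mathcal B)$ maximizing $(Q_{u_B}-Q_{v_B})(B)$.
2. Draw $N$ samples from $u_B$ and $N$ samples from $v_B$.
3. $\hat z\leftarrow$ (samples from $u_B$ outside $B$ + samples from $v_B$ inside $B$)$/N$.
4. $\kappa\leftarrow\sqrt{2\ln(2/\zeta)/N}$ and $\hat\omega\leftarrow\max\{0,\,1-(\sqrt{\hat z}+\kappa)^2\}$.
5. **return** PLAN$(B,\hat\omega)$.

**PLAN**$(B,\omega)$

1. $\mathcal T\leftarrow\mathcal B$, $u\leftarrow u_B$, $v\leftarrow v_B$.
2. Let $Q$ have least Euclidean norm in $\mathcal K(\mathcal T)$ subject to $(Q_u-Q_v)(B)=\omega$ and $\|Q_x-Q_y\|\le2\omega$ for all $x,y$. If $\omega=0$ or no such $Q$ exists, **return** any policy.
3. $V\leftarrow$ the optimal value function of $Q$.
4. At each state $s$, compare all pairs of actions, letting $a$ beat $a'$ only if $\rho_{(s,a),(s,a')}(V)\ge0$. Let $\pi(s)$ be an action with the most wins.
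5. Collect the level sets of $r$, of $V$ and of $s\mapsto P_{s,\pi(s)}(B)$, and the sets $\{s:\hat E_x(s)>0\}$ for $x\in X$.
6. If $Q$ passes all these events, **return** $\pi$. Otherwise add them to $\mathcal T$ and go to step 2.

*Figure 1. The learning algorithm. The level sets of $P_{s,\pi(s)}(B)$ are obtained from the oracle.*

---

**Lemma 5.1.** *PLAN stops after $O(n|S|/\delta^2)$ rounds.*

*Proof.* The expression in condition 2 is linear in $Q$, with a coefficient vector of squared length at most $8|S|$. If $Q$ fails a test, the next model $Q'$ therefore satisfies $|Q'-Q|_2^2\ge\delta^2/(8|S|)$. Since $Q$ has least norm in a convex set containing $Q'$, we have $|Q'|_2^2\ge|Q|_2^2+|Q'-Q|_2^2$. Every kernel has squared norm at most $n$. ∎

The next lemma shows that the chosen event nearly attains the spread. This will make the samples least noisy when the values are most sensitive.

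**Lemma 5.2.** *If $D\ge4\delta$, the event chosen by LEARN has $\omega\ge D-26\delta$.*

*Proof.* Let $\hat D$ be the maximum in step 1, attained by $B$ and $Q$. Since $\mathcal B$ contains all $S_{xy}$ and $P$ is feasible, $Q$ has spread $\hat D\ge D$. Put

$$\lambda=\omega/\hat D\le1,\qquad d_x=P_x-\lambda Q_x,\qquad c_{xy}=\|P_x-P_y\|-\lambda\|Q_x-Q_y\|.$$

For $A\in\mathcal B$,

$$|(d_x-d_y)(A)-c_{xy}\rho_{xy}(A)|\le2\delta. \tag{3}$$

For any $x$, both $\rho_{ux}(B)$ and $\rho_{xv}(B)$ are nonnegative. Condition 2 gives $\hat D\le\hat D(\rho_{ux}(B)+\rho_{xv}(B))+2\delta$, so their sum is at least $1/2$. Since $(d_u-d_v)(B)=0$, (3) gives

$$c_{ux}\rho_{ux}(B)+c_{xv}\rho_{xv}(B)\le4\delta .$$

Hence $\min\{c_{ux},c_{xv}\}\le8\delta$. Also $\rho_{uv}(B)\ge1/2$, so (3) gives $|c_{uv}|\le4\delta$.

Now let $x,y$ attain $D$, and put $A=S_{xy}$. Among all rows, $P_x$ gives $A$ the most probability and $P_y$ the least. Choose $i,j\in\{u,v\}$ with $c_{xi},c_{jy}\le8\delta$. Since $\rho_{xi}(A)$ and $\rho_{jy}(A)$ lie in $[0,1]$, applying (3) along $x,i,j,y$ gives $(d_x-d_y)(A)\le10\delta+6\delta+10\delta$. The left side is at least $D-\lambda\hat D=D-\omega$. ∎

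Until Theorem 5.6, assume that PLAN receives the true $\omega>0$ and that $D\le2\omega$. Then $P$ is feasible in step 2, so PLAN returns at step 6. Let $Q,V,\pi$ be those of the last round, and put $t_x=\theta_x-\hat\theta_x$ and $\tau=\max_x|t_x|\le1$.

The position errors $t_x$ may be large, but only if the remainders are small.

**Lemma 5.3.** *If $Q$ passes $A$, then for all $x$ the quantities $(\nu-\hat\nu)(A)$, $(E_x-\hat E_x)(A)$ and $\tau\hat E_x(A)$ are $O(\delta)$.*

*Proof.* Fix $x,y$, and write $\Delta f=f_x-f_y$, $w=\Delta P$ and $\hat w=\Delta Q$. In the expression $w(A)\hat w(B)-\hat w(A)w(B)$, replace $\hat w$ by $\|\hat w\|\rho_{xy}$ and then $w$ by $\|w\|\rho_{xy}$. The result is zero, and the total change is at most $4\delta\|w\|+2\delta\|\hat w\|\le12\delta\omega$. Dividing by $\omega$ gives

$$|w(A)\,\Delta\hat\theta-\hat w(A)\,\Delta\theta|\le12\delta .$$

Taking $(x,y)=(u,v)$ shows that $|(\nu-\hat\nu)(A)|\le12\delta$. Put $e_x=E_x(A)$ and $\hat e_x=\hat E_x(A)$. Substituting (2) now gives

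$$|\Delta e\,\Delta\hat\theta-\Delta\hat e\,\Delta\theta|\le24\delta .$$

The remainders vanish at $u$ and $v$, where the positions are $1$ and $0$. Subtracting the cases $y=u$ and $y=v$ therefore yields $|e_x-\hat e_x|\le48\delta$. It follows that $|\Delta\hat e\,\Delta t|\le120\delta$ for all pairs. In particular, $y=v$ gives $|\hat e_xt_x|\le120\delta$.

Finally, consider $\hat e_xt_y$. If $|t_x|\ge|t_y|/2$ or $|\hat e_y|\ge|\hat e_x|/2$, its absolute value is at most $240\delta$. Otherwise it is at most $4|\Delta\hat e\,\Delta t|\le480\delta$. ∎

When the remainders are small, the end of the line with the higher value also has the higher immediate reward.

**Lemma 5.4.** *Let $R$ be any kernel decomposed as in (2). Suppose $W=f+\gamma R_\pi W$ and $g=\nu W\ne0$. If $|E_xW|\le|g|/8$ and $|E_xf|\le|g|/(8H)$ for all $x$, then $\nu f/g\ge1/(4H)$.*

*Proof.* Changing signs if necessary, assume $g>0$. Put $b=\nu f$ and $Y=R_\pi W$. Then $g=b+\gamma\nu Y\le b+\operatorname{sp}Y$. If $b\ge g/2$ we are done, so suppose $\operatorname{sp}Y>g/2$.

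Let $s$ maximize $Y$ and $s'$ minimize it, and put $d=\theta_\pi(s)-\theta_\pi(s')\le1$. By (2), $\operatorname{sp}Y\le dg+g/4$, so $d>0$. From $Y=R_\pi f+\gamma R_\pi Y$ we get

$$\operatorname{sp}Y\le db+g/(4H)+\gamma\operatorname{sp}Y .$$

Hence $db\ge g/(4H)$, and so $b\ge g/(4H)$. ∎

We can now show that $\pi$ is a good policy, even though $V$ may be far from its true value. The idea is that $V$ is the true value of $\pi$ for a different reward, and that this reward is nearly equivalent to a positive multiple of $r$.

**Proposition 5.5.** *The policy $\pi$ has loss $O(\delta H^2)$ in $P$.*

*Proof.* Let $K$ be a large constant, fixed below. We may assume $\delta H\le1/K$, since the loss is at most $H$. Put

$$\sigma=1+\operatorname{sp}V\le2H,\qquad \eta=\max_x\|\hat E_x\|,\qquad g=\hat\nu V .$$

Note that $|g|\le\sigma$ and $\|E_x\|,\|\hat E_x\|\le2$.

*What the tests give.* Lemma 5.3 applied to the sets $\{\hat E_x>0\}$ gives $\tau\eta=O(\delta)$. By (1), it also shows that $(\nu-\hat\nu)\phi$ and $(E_x-\hat E_x)\phi$ are $O(\delta\operatorname{sp}\phi)$ for $\phi\in\{r,V,\theta_\pi,\hat\theta_\pi\}$. The last two are covered because they are nondecreasing functions of $P_{s,\pi(s)}(B)$. Since $|\hat E_xt_\pi|\le2\eta\tau$, we obtain $E_xt_\pi=O(\delta)$.

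In a tournament, a player with the most wins beats each other player directly or through one intermediary (Landau, 1953). Hence, for all $s,a$,

$$(P_{s,a}-P_{s,\pi(s)})V\le2\delta\sigma,\qquad (Q_{s,a}-Q_{s,\pi(s)})V\le4\delta\sigma. \tag{4}$$

*A substitute reward.* Define $r'=V-\gamma P_\pi V$ and $\hat r=V-\gamma Q_\pi V$. By (4), $\hat r=r+O(\delta\sigma)$. By (2), $(P_x-Q_x)V=(P_v-Q_v)V+gt_x+O(\delta\sigma)$. Therefore

$$r'=r-\gamma g\,t_\pi+\text{constant}+O(\delta\sigma), \tag{5}$$

$$E_xr'=E_xr+O(\delta\sigma),\qquad E_xr=O(\eta+\delta). \tag{6}$$

We claim that some $c>0$ satisfies

$$c\sigma=O(H),\qquad (P_x-P_v)(r-cr')=O(\delta H)\quad\text{for all }x. \tag{7}$$

The claim implies the proposition. Under the reward $r'$, the policy $\pi$ has value $V$, and by (4) no policy exceeds this by more than $2\delta\sigma H$. Under the reward $h=r-cr'$, every policy earns $h(s)$ at the first step and an expected $P_vh+O(\delta H)$ at each later step. Values are linear in the reward, so the loss under $r=cr'+h$ is at most $2c\delta\sigma H+O(\delta H^2)=O(\delta H^2)$.

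*Case 1: $|g|\le K(\eta+\delta)H$.* Then $\tau|g|=O(K\delta H)$, and (5) gives (7) with $c=1$.

*Case 2: $|g|>K(\eta+\delta)H$.* The implied constants in this case do not depend on $K$. We have $|\hat E_xV|\le\eta H\le|g|/K$. Bellman's equation for $Q$ and the decomposition (2) then give $\sigma\le2+2|g|$. Since $\delta\le|g|/(KH)$ and $\delta\le1/(KH)$,

$$\delta\sigma\le\frac{4|g|}{KH}. \tag{8}$$

Consequently $\hat E_x\hat r$ and $E_xr'$ are $O(|g|/(KH))$, while $\hat E_xV$, $E_xV$ and $\nu V-g$ are $O(|g|/K)$. For large enough $K$, Lemma 5.4 applies with $W=V$, both to $Q$ with reward $\hat r$ and to $P$ with reward $r'$. It gives

$$\hat\nu\hat r/g>0,\qquad \nu r'/g\ge1/(8H).$$

Set $c=\hat\nu\hat r/\nu r'>0$. Since $|\hat\nu\hat r|\le1+O(\delta\sigma)=O(1)$, we have $c|g|=O(H)$. Also $\hat\nu\hat r=\nu r+O(\delta\sigma)$, so (5) gives

$$|c-1|=O(H\tau+H\delta\sigma/|g|).$$

By (8) this is $O(H)$, and therefore $c\sigma\le2c+2c|g|=O(H)$. Using $\tau\eta=O(\delta)$ and $\eta H\le|g|$, we also get $(\eta+\delta)|c-1|=O(\delta H)$. Finally,

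$$(P_x-P_v)(r-cr')=\theta_x(\nu r-\hat\nu\hat r)+(1-c)E_xr+cE_x(r-r').$$

By (6) and the preceding bounds, each term is $O(\delta H)$. This proves (7). ∎

It remains to account for the estimation of $\omega$.

**Theorem 5.6.** *For every MDP of grain at most $\delta$, with probability at least $1-\zeta$, LEARN returns a policy with loss*

$$O\!\left(\sqrt{\frac{H^3\ln(2/\zeta)}{N}}+\delta H^2\right).$$

*It samples only two state-action pairs. It makes $\operatorname{poly}(n,1/\delta)$ queries and solves polynomially many linear and convex quadratic programs of polynomial size. If $D$ is known, loss $O(\delta H^2)$ is attainable without samples.*

*Proof.* The counts follow from Lemmas 4.4 and 5.1. Every policy has loss at most $DH$, because each expected reward after the first is an average of the numbers $P_xr$. We may therefore assume $D>52\delta$, $26\delta H\le1$ and $\kappa^2H\le1$, as the bound is immediate otherwise. Lemma 5.2 then gives $D\le2\omega$ and

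$$z:=1-\omega\le1-D+26\delta\le2(1-\gamma D). \tag{9}$$

The variable $N\hat z$ is a sum of independent indicators and has mean $Nz$. By Bernstein's inequality, with probability at least $1-\zeta$,

$$z-\kappa\sqrt z\le\hat z\le z+\kappa\sqrt z+\kappa^2/3 .$$

On this event $|\sqrt{\hat z}-\sqrt z|\le\kappa$, so

$$0\le\omega-\hat\omega\le4\kappa\sqrt z+4\kappa^2. \tag{10}$$

Let $\lambda=\hat\omega/\omega$ and $P'_x=\lambda P_x+(1-\lambda)P_v$. If $\lambda>0$, then $P'$ has the same oracle as $P$, grain at most $\delta$, spread at most $2\hat\omega$, and $(P'_u-P'_v)(B)=\hat\omega$. By Proposition 5.5, the returned policy has loss $O(\delta H^2)$ in $P'$. If $\lambda=0$, every policy is optimal in $P'$.

For any policy $\pi$, we have $\operatorname{sp}V^\pi\le1+\gamma D\operatorname{sp}V^\pi$, so $\operatorname{sp}V^\pi\le1/(1-\gamma D)$. Moreover $\|P_x-P'_x\|\le(1-\lambda)D\le2(\omega-\hat\omega)$. The values of $\pi$ in the two kernels differ by $\gamma(I-\gamma P'_\pi)^{-1}(P_\pi-P'_\pi)V^\pi$. The loss in $P$ is therefore at most

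$$O(\delta H^2)+\frac{4H(\omega-\hat\omega)}{1-\gamma D}.$$

By (9), (10) and $1-\gamma D\ge1/H$, the last term is $O(\kappa H^{3/2}+\kappa^2H^2)=O(\kappa H^{3/2})$.

If $D$ is known, take $\hat\omega=\max\{0,D-26\delta\}$ instead. Then $0\le\omega-\hat\omega\le26\delta$, and the last term is $O(\delta H^2)$. ∎

In particular, if some two pairs are known to have disjoint sets of successors, then $D=1$ and no exploration is required. This is consistent with Corollary 4.2, because such knowledge rules out restarts.

## 6. Lower Bounds

Two families of MDPs show that neither term of Theorem 5.6 can be improved.

**Theorem 6.1.** *Let $H\ge4$, $0<\delta\le1$ and $N\ge1$. Consider any algorithm with unlimited oracle queries and $N$ adaptively chosen samples. There is a two-action MDP, with all transition probabilities at most $\delta$, on which its loss is*

$$\Omega\big(\min\{H,\ H^{3/2}/\sqrt N+\delta H^2\}\big)$$

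*with probability at least $3/8$.*

*Proof.* It suffices to treat the two terms separately. A *block* $G$ is a set of $k=\lceil1/\delta\rceil$ states, with uniform distribution $U_G$. Actions have no effect inside blocks. Both families contain a block $Z$ with reward $0$ and rows $U_Z$, and a block $C$ with a reward $r_C\in[0,1]$ chosen below.

*The sampling term.* Add a block $G$ with reward $1$. Let $P$ have rows $\gamma U_G+(1-\gamma)U_Z$ on $G$ and $U_C$ on $C$. A decision state with reward $0$ offers the rows $U_G$ and $U_C$. Consider the kernels $\lambda_iP+(1-\lambda_i)U_Z$, where

$$\lambda_0=1-1/H,\qquad \lambda_1=\lambda_0-\Delta,\qquad \Delta=\min\{1/H,\ 1/(4\sqrt{HN})\}.$$

They have the same oracle. With $\beta_i=\lambda_i\gamma$, the values of the two actions differ by

$$\frac{\beta_i}{1-\beta_i}\big(h(\beta_i)-r_C\big),\qquad h(\beta)=\frac{1-\beta}{1-\gamma\beta}.$$

On $[\beta_1,\beta_0]$ we have $\beta\ge3/8$, $1-\beta\le3/H$ and $|h'(\beta)|=(1-\gamma)/(1-\gamma\beta)^2\ge H/16$. Take $r_C=(h(\beta_0)+h(\beta_1))/2$. The two kernels then have different optimal actions, and a mistake costs $\Omega(\Delta H^2)$.

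A sample depends on $i$ only through a coin of bias $\lambda_i$. The Kullback–Leibler divergence of the full transcripts is thus at most $N\Delta^2/(\lambda_0(1-\lambda_0))\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Hence the algorithm errs with probability at least $3/8$ on one of the kernels.

*The grain term.* Now let $\Delta=\frac14\min\{1/k,1/H\}$ and $M=2^{N+1}$, and fix a state $o\in Z$ with point mass $\mathbf 1_o$. Use blocks $G_1,\dots,G_M$ with reward $1$ and rows $(1-d_i)U_{G_i}+d_i\mathbf 1_o$. The rows on $C$ are $U_C$. Decision state $i$ has reward $0$ and offers $U_{G_i}$ and $U_C$. In instance $j\in\{1,\dots,M\}$, choose

$$0<d_1<\dots<d_j\le\Delta,\qquad 2\Delta\le d_{j+1}<\dots<d_M\le3\Delta .$$

Every row has the form $(1-d)U_G+d\mathbf 1_o$ for some block $G$ and some $0\le d<1/k$. It gives an event $A$ the probability

$$\ell/k+d(\chi-\ell/k),\qquad \ell=|A\cap G|,\quad\chi=\mathbf 1[o\in A].$$

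For fixed $A$, the second terms all lie in $[0,1/k)$ or all lie in $(-1/k,0]$. Two rows with different $\ell$ are therefore ranked by $\ell$. For equal $\ell$, the comparison depends on the leaks $d$ only through their order. So all $M$ instances have the same oracle.

The value of $G_i$ is $H/(1+\gamma Hd_i)$. With $r_C=1/(1+\frac32\gamma H\Delta)$, entering $G_i$ is optimal exactly when $i\le j$, and each mistake costs at least $\gamma^2\Delta H^2/8$. A policy with smaller loss identifies $j$.

Each sample depends on $j$ through at most one bit, namely whether the leak occurred. After fixing all other randomness, the algorithm has at most $2^N$ possible outputs. For uniformly random $j$, it succeeds with probability at most $2^N/M=1/2$. ∎

The same counting shows why Theorem 5.6 assumes state rewards. Take blocks $G$ and $Z$ with rewards $1$ and $0$, both leading to $U_Z$. At decision state $i$, offer either reward $\gamma/2$ and the row $U_Z$, or reward $0$ and the row $\theta_iU_G+(1-\theta_i)U_Z$. Let the $\theta_i$ be positive and increasing, jumping from below $1/4$ to above $3/4$ at an unknown index. The oracle does not depend on that index, and loss below $\gamma/4$ reveals it. With action-dependent rewards, $\Omega(\log M)$ samples are thus needed however small the grain is.

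For fixed $\delta$ and $H$, both of these families require a number of samples that grows like $\log n$. The growth is never worse than this.

**Proposition 6.2.** *For any finite MDP with a complete oracle and known rewards $r(s,a)\in[0,1]$, a policy with loss at most $\varepsilon$ can be found with probability $3/4$ from $\operatorname{poly}(H,1/\varepsilon)\log n$ samples.*

*Proof.* We use a result of Karp and Kleinberg (2007). Take coins with biases $p_1\le\dots\le p_n$, set $p_0=0$ and $p_{n+1}=1$, and fix a target $t$ and a tolerance $\xi$. Then $O(\xi^{-2}\log n)$ flips find, with probability at least $2/3$, an index $i$ such that $[p_i,p_{i+1}]$ meets $[t-\xi,t+\xi]$. The correct indices form an interval, so the median of repeated runs fails with exponentially small probability.

For any event $A$, the oracle sorts the numbers $P_x(A)$. Searching with the targets $\xi,2\xi,\dots$ estimates all of them within $2\xi$. A function $V:S\to[0,H]$, rounded to multiples of $\xi H$, has $O(1/\xi)$ level sets. So we can estimate every $P_xV$ within $O(\xi H)$.

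Run $O(H\log(2H/\varepsilon))$ steps of value iteration with these estimates, clipping values to $[0,H]$, and act greedily. By contraction, the loss is at most $\varepsilon/2+O(\xi H^3)$. Take $\xi$ to be a small multiple of $\varepsilon/H^3$, and apply a union bound over the $\operatorname{poly}(H,1/\varepsilon)$ searches. ∎

## 7. Conclusion

A complete dominance oracle hides a restart rate, which is why any sound set of candidate policies built from its answers alone must contain a myopic one. Up to a loss of order $\delta H^2$, it hides nothing else that matters for state rewards, and two state-action pairs suffice to learn the missing number at the optimal rate. Our lower bounds apply equally to oracles which sometimes decline to answer, such as those Epshteyn and DeJong construct for the mountain car and the cart pole. Our upper bounds require completeness and the ability to sample chosen pairs. How much of either can be given up remains open.
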